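# On the ergodicity and the bias of Elo ratings for two players and for round-robin tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two players and a small K-factor, Krifa, Spinelli and Junca proved that the time average of the predicted score converges to the winning probability. They expected the ratings themselves to be ergodic and conjectured that they are unbiased. We study games without draws, for a class of bonus functions containing the logistic and normal ones. For two players and every $K>0$, the initial rating difference is forgotten at rate $1/n$ along every sequence of results, and the ratings are ergodic in the nondegenerate Bernoulli model. The conjecture is false for every $K$ in its original range and every winning probability $p\in(1/2,1)$. For round-robin tournaments of $N\ge3$ players, ergodicity holds for all irreducible matrices of winning probabilities below an explicit value of $K$, which is optimal for odd $N$. For the logistic function, we extend the original theorem to all $N$ and $K$, with exact constants.

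**AMS Classification:** 60J05, 60F15, 91D30

**Key words:** Elo, Markov chain, ergodicity, contraction, law of the iterated logarithm, bias.

**Contents**

1. Introduction
2. Two players
3. $N\ge3$ players
4. Round-robin tournaments for any $N$ and $K$

## 1 Introduction

The Elo system moves a rating by $K$ times the difference between the observed score and the score predicted by a bonus function $b$. Since $K$ is fixed, ratings fluctuate forever, and it is natural to average them over time.

Let $D^n$ be the rating difference of two players, the first of whom wins with probability $p$. Under the assumption $2Kb'(0)<1$, Krifa, Spinelli and Junca [10, Proposition 2.3] proved that the time average of $b(D^n)$ is $p+O(\sqrt{\ln\ln n/n})$ almost surely. They left open the ergodicity of $D^n$ itself, and conjectured that its limit in law satisfies $b(\mathbb E D^\infty)=p$.

We obtain the following results, for games without draws and under assumption (H) below on $b$.

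- For two players:
  - For **every $K>0$ and every sequence of results**, the influence of $D^0$ on $D^n$ is $O(1/n)$. This rate is optimal for the logistic function (Theorem 2.2).
  - For every $K>0$ and independent results with $0<p<1$, all Lipschitz functions of $D^n$ satisfy a central limit theorem and a law of the iterated logarithm (Theorem 2.4). Averages of bounded Lipschitz functions still converge for stationary ergodic results (Proposition 2.5).
  - If $2Kb'(0)\le1$ and $1/2<p<1$, then $\mathbb ED^\infty>b^{-1}(p)$. For the logistic function, the excess is less than $K$ (Theorem 2.6).
- For round-robin tournaments of $N\ge3$ players:
  - The same limit theorems hold for independent results and any irreducible matrix of probabilities if $KNb'(0)<2$. For odd $N$, the constant $2$ cannot be increased (Theorem 3.1).
  - For the logistic function, Propositions 2.2 and 2.3 of [10] extend to every $N$ and $K$, with exact constants (Theorem 4.1).

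Convergence in law has been studied before. For a player with one adversary, Avdeev proved it under restrictions on the parameters [2], then relaxed them and obtained a rate by local contractivity [3]. We know [3] only through its abstract, which does not give the range of $K$. We therefore claim no priority for convergence in law with two players and independent results.

For randomly drawn pairs, Aldous [1] proved convergence in law. Cortez and Tossounian [5] obtained an exponential rate when $Kb'(0)<1$, in our normalization, and the expected scores have the form $b(\rho_i-\rho_j)$. Time averages are treated by Olesker-Taylor and Zanetti [13] for capped ratings and small $K$, and by Nozawa [12] for rating-based matching and $Kb'(0)\le1$. Junca [9] treats round-robin updates that are contractions. In [5, 12, 13], the bound on $K$ makes each game nonexpansive for the Euclidean distance. Our starting point is a distance that both a win and a loss contract, however large $K$ is.

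We first fix the model. Section 2 treats two players, and Sections 3 and 4 treat tournaments.

### 1.1 The update for two players

If $S^n\in\{0,1\}$ is the score of the first player, then
$$D^{n+1}=g_{S^n}(D^n),\qquad g_s(x)=x+2K(s-b(x)).\tag{1}$$
The following assumption holds throughout.

**(H)** The function $b:\mathbb R\to(0,1)$ is $C^1$, with $b'>0$ and $b(x)+b(-x)=1$. On $[0,\infty)$, $b'$ is strictly decreasing and the hazard rate $r=b'/(1-b)$ is nondecreasing.

In particular, $1-b(x)\le e^{-r(0)x}$ for $x\ge0$. The normal distribution function satisfies (H). So does the *logistic* function $b(x)=1/(1+e^{-cx})$, for which $r=cb$. In chess, $c=\ln 10/400$.

### 1.2 Bernoulli results and round-robin tournaments

In each tournament, every pair plays once, with scores $S_{ij}^n=1-S_{ji}^n\in\{0,1\}$. Then
$$R_i^{n+1}=R_i^n+K\sum_{j\ne i}\big(S_{ij}^n-b(R_i^n-R_j^n)\big).\tag{2}$$
The sum of the ratings is constant, so we work in $Z=\{x\in\mathbb R^N:\sum_i x_i=0\}$.

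In the *Bernoulli model*, the $S_{ij}^n$ with $i<j$ and $n\ge0$ are independent, with means $p_{ij}$. We put $p_{ji}=1-p_{ij}$, and call $p_i=\sum_{j\neq i}p_{ij}$ the *power* of player $i$.

The matrix $(p_{ij})$ is *irreducible* if, for every nonempty proper set $A$ of players, there are $i\in A$ and $j\notin A$ with $p_{ji}>0$. This is Ford's condition [7], and it requires no transitivity. If it fails, the total rating of some set increases strictly at every step, so no invariant law exists.

### 1.3 The ergodic property

We say that a Markov chain $(X_n)$ driven by independent results has **property (E)** if the following two statements hold.

**(E1)** There is a unique invariant law $\pi$, and it has a finite exponential moment. If $(X_n^*)$ is the stationary chain driven by the same results, there is $\gamma<1$ such that $\mathbb E|X_n-X_n^*|\le C(x)\gamma^n$ for every starting point $X_0=x$.

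**(E2)** For every Lipschitz function $f$ there is $\sigma_f\in[0,\infty)$ such that, from every starting point, the sums $A_n=\sum_{k<n}(f(X_k)-\pi(f))$ satisfy
$$\frac{A_n}{\sqrt n}\Rightarrow\mathcal N(0,\sigma_f^2),\qquad \limsup_n\frac{|A_n|}{\sqrt{2n\ln\ln n}}=\sigma_f\quad\text{a.s.}$$

## 2 Two players

### 2.1 A contraction for every $K$

Define the even functions
$$t(x)=2Kb'(x),\qquad v(x)=2K(1-b(|x|)),\qquad d(x)=\big||x|-K\big|.$$
Then $g_s'=1-t$ and $t(x)=r(|x|)v(x)$. For large $K$, both maps expand strongly near $0$. However, they send that region closer to $\{-K,K\}$, and a weight can record this gain. Set
$$x_c=\inf\{x\ge0:t(x)\le1\},\qquad \alpha=r(x_c),\qquad w(x)=\exp\Big(\frac\alpha2\min(d(x),K)\Big).$$
Thus $1\le w\le w^*:=e^{\alpha K/2}$.

**Lemma 2.1 (A common contracting distance)** *For all $K>0$, $x\in\mathbb R$ and $s\in\{0,1\}$,*
$$w(g_s(x))\,|g_s'(x)|\le\kappa(x)\,w(x),\qquad \kappa(x):=e^{-\min(t(x),1)/2}<1.\tag{3}$$
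*Moreover, $x_c\le K$.*

**Proof:** Write $g_1=\varphi+K$ and $g_0=\varphi-K$. The function $\varphi$ is odd, $\varphi'=1-t$, and
$$\varphi(x)=x-K+v(x)\quad\text{for }x\ge0.\tag{4}$$
Since $d$ is the distance to $\{-K,K\}$, we have $d(g_s(x))\le|\varphi(x)|$ for both values of $s$. By symmetry, we may assume $x\ge0$.

Suppose $x\ge x_c$. Then $t(x)\le1$ and $\alpha v(x)\le t(x)$. By (4), $d(g_s(x))\le d(x)+v(x)$. Hence
$$\frac{w(g_s(x))}{w(x)}|g_s'(x)|\le e^{\alpha v/2}(1-t)\le e^{t/2}e^{-t}=e^{-t/2}.$$

Suppose $x<x_c$. Then $t>1$ on $[0,x]$, so $\varphi(x)\le0$. By (4), this forces $x<K$ and $|\varphi(x)|=d(x)-v(x)$. Here $d(x)\le K$ and $\alpha v(x)\ge t(x)$. Hence
$$\frac{w(g_s(x))}{w(x)}|g_s'(x)|\le e^{-\alpha v/2}(t-1)\le e^{-t/2}(t-1)\le2e^{-3/2}<e^{-1/2}.\qquad\square$$

**Theorem 2.2 (Forgetting along every sequence of results)** *For all $K,B>0$ there is $C=C(b,K,B)$ with the following property. If two solutions of (1) start in $[-B,B]$ and are driven by the same arbitrary sequence of wins and losses, then*
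$$|D^n-\widetilde D^n|\le\frac Cn\,|D^0-\widetilde D^0|,\qquad n\ge1.$$
*For the logistic function, the order $1/n$ is optimal for every $K$.*

**Proof:** We may assume $B\ge2K$. Let $(x_n)$ be a solution with $|x_0|\le B$, and put
$$J_n=\Big|\frac{\partial x_n}{\partial x_0}\Big|=\prod_{k<n}|1-t(x_k)|,\qquad Q_n=w(x_n)J_n.$$
By (3), $Q_{n+1}\le\kappa(x_n)Q_n$. In particular, $J_n\le Q_n\le w^*$.

We show by induction that $J_n\le A\,v(x_n)$, where $A=w^*/v(B+2K)$. This is clear if $|x_n|\le B+2K$. Otherwise $n\ge1$ and $y=|x_{n-1}|>2K$, so $t(y)\le1$ and $|x_n|\le y+v(y)$. On $[0,\infty)$, the function $v$ is decreasing and convex, with $v'=-t$. Therefore
$$v(x_n)\ge v(y+v(y))\ge(1-t(y))\,v(y).$$
Since $J_n=(1-t(y))J_{n-1}$, the induction is complete.

We now have both $t(x_n)\ge r(0)Q_n/(Aw^*)$ and $1\ge Q_n/w^*$. So, for some $\eta=\eta(b,K,B)>0$,
$$Q_{n+1}\le Q_ne^{-\eta Q_n}\le \frac{Q_n}{1+\eta Q_n}.$$
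It follows that $J_n\le Q_n\le1/(\eta n)$. Integrating in $x_0$ proves the bound.

For optimality, take $b$ logistic, $S^n\equiv1$ and $\widetilde D^0=g_1(D^0)$. Then $D^n\to\infty$ and $e^{cD^{n+1}}-e^{cD^n}\to2Kc$. Thus $\widetilde D^n-D^n=2K(1-b(D^n))\sim1/(cn)$. $\square$

**Remark 2.1** The assumption on the hazard rate cannot simply be removed. Take $K=1$ and choose $v$ strictly convex on $[0,\infty)$, decreasing to $0$, with values $1,\frac35,\frac25$ and slopes $-5,-\frac38,-\frac14$ at $0,1,\frac85$. The sequence win, win, loss gives the cycle $0\to1\to\frac85\to0$. Its multiplier is $-15/8$, which contradicts the bound of the theorem. Draws cannot be allowed either, since $0$ is a repelling fixed point of $\varphi$ when $Kb'(0)>1$.

### 2.2 Ergodicity of the ratings

The next lemma will also serve in Section 3. Its tools are standard: an exponential drift function as in [5], local contractivity in the sense of Steinsaltz [15], and the martingale decomposition of Gordin and Lifšic [8].

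We use two classical results on the partial sums $M_n$ of a stationary ergodic sequence of martingale differences with finite variance $\sigma^2$. First, $M_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$ [4]. Second, $\limsup_n |M_n|/\sqrt{2n\ln\ln n}=\sigma$ a.s. [16].

**Lemma 2.3** *Let $(F_s)$ be a finite family of $C^1$ maps of a Euclidean space, and let $X_{n+1}=F_{S^n}(X_n)$ with $(S^n)$ i.i.d. Assume that:*

*(a) $|F_s(x)-x|\le M$ and $\mathbb E\langle x,F_{S^0}(x)-x\rangle\le C-\delta|x|$, for positive constants $M,C,\delta$;*

*(b) $w(F_s(x))\|F_s'(x)\|\le\kappa(x)w(x)$, where $1\le w\le w^*<\infty$ and $\kappa$ is continuous with values in $[0,1)$.*

*Then $(X_n)$ has property (E).*

**Proof:** Let $T$ be the transition operator and $V_a(x)=e^{a|x|}$. The variable $\xi=|F_{S^0}(x)|-|x|$ satisfies $|\xi|\le M$ and, outside some closed ball $\mathcal B$,
$$\mathbb E\xi\le\frac{C-\delta|x|+M^2/2}{|x|}\le-\frac\delta2.$$
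Let $0<a\le a_0:=\min(1/M,\delta/(4M^2))$. Since $e^u\le1+u+u^2$ for $|u|\le1$, there is a constant $C_a$ such that
$$TV_a\le\lambda V_a+C_a\mathbf 1_{\mathcal B},\qquad\lambda=1-a\delta/4.$$
Hence $\sup_n\mathbb EV_{a_0}(X_n)<\infty$. The chain is Feller, so the Krylov–Bogolyubov argument gives an invariant law $\pi$ with $\pi(V_{a_0})<\infty$.

Now fix $a=a_0/4$. Put $\theta=\max_{\mathcal B}\kappa<1$, $m=\theta C_a/(1-\theta)$ and $W=V_a+m$. Both inside and outside $\mathcal B$,
$$\kappa\,TW\le\lambda V_a+m\le\gamma W,\qquad\gamma=\frac{\lambda+m}{1+m}<1.$$
Let $X_n^x$ be the chain started at $x$. By (b) and the Markov property,
$$\mathbb E\|\partial_xX_n^x\|\le w^*\,\mathbb E\Big[W(X_n^x)\prod_{k<n}\kappa(X_k^x)\Big]\le w^*\gamma^nW(x).$$
Integration along a segment gives $\mathbb E|X_n^x-X_n^y|\le C'\gamma^nV_{2a}(x)V_{2a}(y)$. Integration in $y$ against $\pi$ then gives
$$\mathbb E|X_n^x-X_n^*|\le C''\gamma^nV_{2a}(x).\tag{5}$$
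So the chain converges in law to $\pi$ from every point, and (E1) follows. Since $\pi$ is unique, $(X_n^*)$ is ergodic.

Let $f$ be Lipschitz. By (5), the series $U=\sum_{n\ge0}(T^nf-\pi(f))$ converges locally uniformly, and $U=O(V_{2a})$. Thus $U$ is continuous, belongs to $L^2(\pi)$, and satisfies $U-TU=f-\pi(f)$. The variables
$$\Delta_k=U(X_{k+1}^*)-TU(X_k^*)\tag{6}$$
are stationary ergodic martingale differences, and
$$\sum_{k<n}\big(f(X_k^*)-\pi(f)\big)=\sum_{k<n}\Delta_k+U(X_0^*)-U(X_n^*).$$
By Borel–Cantelli, $U(X_n^*)=o(\sqrt n)$ a.s. The two quoted results give (E2) for the stationary chain, with $\sigma_f^2=\mathbb E\Delta_0^2$. It holds from every point because $\sum_n|X_n^x-X_n^*|<\infty$ a.s., by (5). $\square$

**Theorem 2.4 (Ergodicity of $D^n$ for every $K$)** *In the Bernoulli model with $0<p<1$, and for every $K>0$, the chain $(D^n)$ has property (E). Let $D^\infty$ have law $\pi$ and put $\mu=\mathbb ED^\infty$. Then $\mathbb E\,b(D^\infty)=p$, and there is $\sigma\in(0,\infty)$ such that*
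$$\limsup_n\sqrt{\frac n{2\ln\ln n}}\ \Big|\frac1n\sum_{k<n}D^k-\mu\Big|=\sigma\quad\text{a.s.}$$

Taking $f=b$ in (E2) recovers Proposition 2.3 of [10].

**Proof:** Assumption (a) holds because the mean increment $2K(p-b(x))$ has a negative limit at $+\infty$ and a positive limit at $-\infty$. Assumption (b) is Lemma 2.1. Taking stationary expectations in (1) gives $\mathbb E\,b(D^\infty)=p$.

It remains to show that $\sigma_f>0$ for $f(x)=x$. Suppose not. By (6) and continuity,
$$U(x)-U(g_s(x))=x-\mu\qquad\text{for }s\in\{0,1\},\ x\in\operatorname{supp}\pi.$$
The support is stable under both maps. The iterates of $g_1$ tend to $+\infty$, and those of $g_0$ tend to $-\infty$. Pick $x_0>\mu$ in the support. Apply $n$ wins, then losses until the first value $y\le x_0$. Then $y\in[x_0-2K,x_0]$, and summing along the path gives $U(x_0)-U(y)\ge n(x_0-\mu)$. This is impossible for large $n$, since $U$ is continuous. $\square$

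**Dependent results.** Theorem 2.2 is deterministic, so it also covers streaks and fluctuating strengths.

**Proposition 2.5 (Ergodicity without independence)** *Let $K>0$, and let $(S^n)$ be stationary and ergodic with mean $p\in(0,1)$. There is a law $\pi$ such that $\frac1n\sum_{k<n}f(D^k)\to\pi(f)$ a.s., for every $D^0$ and every bounded Lipschitz $f$.*

**Proof:** We use the backward construction of Loynes [11]. Extend $(S^n)$ to $n\in\mathbb Z$. Choose $\eta,B>0$ with $b(B)\ge p+\eta$ and $b(-B)\le p-\eta$. By Birkhoff's theorem, the stationary variables
$$Y_m=\sup_{k\ge0}\Big(\Big|\sum_{j=m-k}^{m-1}(S^j-p)\Big|-\eta k\Big)$$
are finite a.s. Let $x_{l,m}$ be the value at time $m$ of the solution started from $0$ at time $l\le m$. If $x_{l,m}>B$, sum (1) from the last time at which the solution was at most $B$. Argue symmetrically if $x_{l,m}<-B$. This gives
$$|x_{l,m}|\le B+2K(1+Y_m).$$

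Choose $y$ with $\mathbb P(Y_0\le y)>0$. Almost surely, $Y_{-n}\le y$ for infinitely many $n>0$. For such $n>-m$ and all $l\le-n$, Theorem 2.2 gives $|x_{l,m}-x_{-n,m}|\le C/(m+n)$.

So $x_{l,m}$ has a limit $D_*^m$ as $l\to-\infty$. The sequence $(D_*^m)$ solves (1), and it is stationary and ergodic because it is a factor of $(S^n)$. Theorem 2.2 gives $D^n-D_*^n\to0$, and Birkhoff's theorem concludes the proof. $\square$

### 2.3 $b(\mathbb E[D])\ne\mathbb E[b(D)]$

Equations (25)–(26) of [10] conjecture that $\mu=b^{-1}(p)$. A bias has since been reported in [5, 13], with numerical evidence in [5]. Those papers bound it by a multiple of $\sqrt K$, with a constant that depends on the range of the strengths. For stochastic gradient descent on strongly convex functions, a small-step expansion of the bias is given in [6]. Parts (i) and (ii) below are not asymptotic, and the upper bound is uniform in $p$. The case $p<1/2$ follows by exchanging the players.

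**Theorem 2.6 (Elo exaggerates the difference in strength)** *Consider the Bernoulli model with $1/2<p<1$.*

*(i) If $2Kb'(0)\le1$, then $\mu>b^{-1}(p)$.*

*(ii) If $2Kb'(0)\le1$ and $b$ is logistic, then $\mu<b^{-1}(p)+K$.*

*(iii) If $b$ is logistic, then $\liminf_{p\to1}(\mu-b^{-1}(p))>0$ for every $K>0$.*

**Proof:** Write $q=1-p$.

**(i)** Both maps $g_s$ are nondecreasing, and $g_0<g_1$. Run two chains from $0$ with parameters $p$ and $q$, coupled so that the first has a win whenever the second does. The first then stays above the second. Since $-g_s(x)=g_{1-s}(-x)$, a weak limit point of the pair gives variables $X\ge\widetilde X$ such that $X$ and $-\widetilde X$ both have law $\pi$.

Put $Y=(X-\widetilde X)/2\ge0$, so that $\mathbb EY=\mu$. Among intervals of a given length, the centered one maximizes the integral of $b'$. Hence
$$b(X)-b(\widetilde X)\le2b(Y)-1,$$
with equality only if $Y=0$ or $\widetilde X=-X$. The left side has mean $2p-1$. By Jensen's inequality on $[0,\infty)$,
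$$p\le\mathbb E\,b(Y)\le b(\mu).$$
Suppose $p=b(\mu)$. Strict concavity gives $Y=\mu>0$ a.s., and then $X=-\widetilde X=\mu$ a.s. This is impossible because $g_1(\mu)\neq\mu$.

For (ii) and (iii), replace $D$ and $K$ by $cD$ and $cK$, so that $c=1$. Put $h=2K$ and $\rho=b^{-1}(p)=\ln(p/q)$.

**(ii)** Here $h\le4$. Let $\psi$ be a primitive of
$$u(x)=\begin{cases}(1+e^x)/p,&x\le\rho,\\ 1/(pq)+(x-\rho)/q,&x\ge\rho.\end{cases}$$
Then $\psi$ is $C^2$, with $\psi''(x)=\min(e^x/p,1/q)$. Write $y=x-\rho$ and $\beta=b(x)$. Direct computation gives
$$(\beta-p)u(x)-y=\begin{cases}e^y-1-y,&y\le0,\\ (e^y-1-y)/(q+pe^y),&y\ge0.\end{cases}$$
So $(\beta-p)u(x)\ge y$. With $a=h(1-\beta)$, Taylor's formula gives
$$T\psi(x)-\psi(x)\le-hy+p\int_0^a(a-z)\psi''(x+z)\,dz+q\int_0^{h\beta}(h\beta-z)\psi''(x-z)\,dz.$$
The last term is at most $h^2\beta^2/2$. Since $e^x=\beta/(1-\beta)$, the middle term is at most
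$$e^x(e^a-1-a)=\frac{h^2}2\beta(1-\beta)(1+\varepsilon(a)),\qquad\varepsilon(a)=2\sum_{k\ge1}\frac{a^k}{(k+2)!}.$$
As $\beta\le1-a/4$,
$$\beta\,\varepsilon(a)\le\frac a3-\sum_{k\ge2}\frac{(k-2)a^k}{2(k+2)!}\le\frac a3-\frac{a^4}{720}\le\frac{60^{1/3}}4<1.$$
The two integral terms therefore sum to less than $\frac{h^2}2\big(\beta^2+\beta(1-\beta)+(1-\beta)\big)=\frac{h^2}2$. Thus
$$T\psi(x)-\psi(x)<-h(x-\rho)+h^2/2.$$
The function $\psi$ has at most quadratic growth, so we may integrate against $\pi$. This gives $\mu-\rho<h/2=K$.

**(iii)** Fix $h$ and let $p\to1$. Let $X$ have law $\pi$ and put $\zeta=(1-b(X))/q$, so that $\mathbb E\zeta=1$. Since $\rho\le-\ln q$,
$$\mu-\rho\ge\mathbb E(\zeta-1-\ln\zeta)-\mathbb E\ln(1+e^{-X}).\tag{7}$$
Let $S$ be the next score. Stationarity of the second moment gives
$$2\,\mathbb E[(X-\rho)(b(X)-p)]=h\,\mathbb E(S-b(X))^2\le h\,\mathbb E|S-b(X)|=2hpq.$$
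Also $(x-\rho)(b(x)-p)\ge(p-\frac12)x_-$, where $x_-=\max(-x,0)$. So $\mathbb EX_-=O(q)$. Since $\ln(1+e^{-x})\le x_-+2(1-b(x))$, the last term in (7) is $O(q)$.

Suppose (iii) fails. By (7), $\zeta\to1$ in probability along a sequence $p\to1$. The convergence also holds in $L^1$, because $\zeta\ge0$ and $\mathbb E\zeta=1$. Moreover,
$$X-\rho=\ln\frac{1-q\zeta}{p\zeta}\to0,\qquad g_0(X)-\rho\to-h$$
in probability. Let $\chi(x)$ be the projection of $x-\rho$ onto $[-h/2,-h/4]$. By stationarity,
$$p\,\mathbb E[\chi(g_1(X))-\chi(X)]=q\,\mathbb E[\chi(X)-\chi(g_0(X))].$$
The left side is at most $hq\,\mathbb E[\zeta\mathbf 1_{X-\rho<-h/4}]=o(q)$. The right side is equivalent to $qh/4$, a contradiction. $\square$

**Remark 2.2** For the logistic function and $2Kb'(0)\le1$, the formula $G=b^{-1}/2$ of [10] for the limiting mean rating is thus inexact for every $p\ne1/2$. Its error is below $K/2$, or ten points for $K=20$, which explains the good numerical fit. Parts (i) and (ii) also show that $\mu$ depends on $K$, contrary to the conjecture in [10, §2.4].

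## 3 $N\ge3$ players

With three or more players, a restriction on $K$ becomes necessary.

**Theorem 3.1 (Ergodicity and its threshold)** *Consider (2) on $Z$ in the Bernoulli model, with $N\ge3$.*

*(i) If $KNb'(0)<2$, then $(R^n)$ has property (E) for every irreducible matrix $(p_{ij})$.*

*(ii) There are an irreducible matrix with $p_{ij}\in\{0,1\}$ and a number $K_N$ such that $(R^n)$ has at least two invariant laws for every $K>K_N$. For odd $N$, one can take $K_N=2/(Nb'(0))$.*

**Proof:** **(i)** Write (2) as $R^{n+1}=F_{S^n}(R^n)$. The jumps are bounded, and
$$\mathbb E\langle x,F_{S^0}(x)-x\rangle=K\sum_{x_i>x_j}\big(1-b(x_i-x_j)-p_{ji}\big)(x_i-x_j)\le C-K\sum_{i\ne j}p_{ji}(x_i-x_j)_+.$$
The last sum is continuous and positively homogeneous in $x$. It is positive on $Z\setminus\{0\}$, by irreducibility applied to the set of players with maximal rating. This gives assumption (a) of Lemma 2.3.

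Next, $F_s'(x)=I-KH(x)$, where $H(x)$ is symmetric and, for $z\in Z\setminus\{0\}$,
$$0<\langle z,H(x)z\rangle=\sum_{i<j}b'(x_i-x_j)(z_i-z_j)^2\le Nb'(0)|z|^2.$$
So assumption (b) holds on $Z$ with $w=1$ and $\kappa(x)=\|I-KH(x)\|$.

**(ii)** Take deterministic results in which $i$ beats $i+1$ modulo $N$, so that the matrix is irreducible. For odd $N$, let $i$ beat exactly $i+1,\dots,i+(N-1)/2$. For even $N$, fix the other results arbitrarily. The update is $F=\mathrm{id}-K\nabla L$, where
$$L(x)=\sum_{i<j}\int_0^{x_i-x_j}\Big(b(z)-\frac12\Big)dz-\sum_i\Big(p_i-\frac{N-1}2\Big)x_i.$$
On $Z$, the function $L$ is Lipschitz and has positive definite Hessian $H$. It tends to infinity at infinity, by the drift estimate in (i), which holds for every $K$. Its unique minimizer $x^*$ is a fixed point of $F$, and gives a first invariant law.

Let $\lambda$ be the least eigenvalue of $H(x^*)$ on $Z$, and set $K_N=2/\lambda$. For odd $N$, we have $x^*=0$ and $\lambda=Nb'(0)$.

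The $N$ powers lie in $\{1,\dots,N-2\}$, so two are equal. Relabel so that $p_1=p_2$, and let $\tau$ exchange the first two coordinates. Then $L\circ\tau=L$, so $F\circ\tau=\tau\circ F$ and $\tau x^*=x^*$.

Let $x(a)$ minimize $L$ on $\{x\in Z:x_1-x_2=a\}$, and put $\ell(a)=L(x(a))$. By the implicit function theorem, $x(a)$ is $C^1$, with
$$x(0)=x^*,\qquad\nabla L(x(a))=\ell'(a)(e_1-e_2).$$
Since $|x(a)-x^*|^2\ge a^2/2$, we have $\ell(a)-\ell(0)\ge(\lambda/4-o(1))a^2$ as $a\to0$. At infinity, $\ell$ grows at most linearly.

For $K>K_N$, the function $K\ell(a)-a^2/2$ therefore attains its maximum at some $a\ne0$. There $K\ell'(a)=a$, so
$$F(x(a))=x(a)-a(e_1-e_2)=\tau x(a)\ne x(a).$$
Hence $\{x(a),\tau x(a)\}$ is an orbit of period two, and it carries a second invariant law. $\square$

## 4 Round-robin tournaments for any $N$ and $K$

The averaged predicted scores converge even when the invariant law is not unique or does not exist. As in [10], this follows from a deterministic bound on the ratings. Shah [14] studies the related problem of the highest rating when the pairings can also be chosen.

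**Theorem 4.1 (Logarithmic growth and averaged scores)** *Let $b$ be logistic, $N\ge2$, $K>0$ and $R^0\in Z$.*

*(i) The maximum of $\max_iR_i^n$ over all sequences of results is $\dfrac{N-1}{2c}\ln n+O(1)$.*

*(ii) In the Bernoulli model, for every matrix $(p_{ij})$ and every player $i$, almost surely,*
$$\limsup_n\sqrt{\frac n{2\ln\ln n}}\ \Big|\frac1n\sum_{k<n}\sum_{j\ne i}b(R_i^k-R_j^k)-p_i\Big|=\Big(\sum_{j\ne i}p_{ij}(1-p_{ij})\Big)^{1/2}.$$

**Proof:** Write $R^n(A)=\sum_{i\in A}R_i^n$ and $m_k=k(N-k)/2$. Note that $m_0=m_N=0$ and $m_{k-1}+m_{k+1}=2m_k-1$.

**Upper bound.** Put $a_n=C+\ln(n+1)/c$. We show by induction that $R^n(A)\le a_nm_{|A|}$ for all $A$, provided $C$ is large. This is clear at $n=0$, and at all times for the empty and full sets.

Let $|A|=k\in\{1,\dots,N-1\}$ and $\epsilon=a_nm_k-R^n(A)\ge0$. For $i\in A$ and $j\notin A$, adding the inequalities for $A\setminus\{i\}$ and $A\cup\{j\}$ gives $R_i^n-R_j^n\ge a_n-2\epsilon$. Only the $2m_k$ games between $A$ and its complement change $R^n(A)$. Therefore
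$$R^{n+1}(A)-R^n(A)\le2m_kK\min\big(1,e^{-c(a_n-2\epsilon)}\big).$$
If $\epsilon\ge2m_kK$, this increment is at most $\epsilon$. Otherwise $\epsilon<KN^2/4$, and for $C$ large the increment is at most
$$\frac{2m_kKe^{cKN^2/2-cC}}{n+1}\le\frac{m_k}{2c(n+1)}\le m_k(a_{n+1}-a_n).$$
In both cases the induction goes through. Taking $k=1$ gives the upper bound.

**Lower bound.** Let $i$ always beat $j$ when $i<j$. Put $A_k=\{1,\dots,k\}$, and now let $a_n=\ln(n+n_0)/c-C$. Choose $n_0\ge1$ so large that, for all $n\ge0$,
$$m_k(a_{n+1}-a_n)\le\frac{N^2}{8c(n+n_0)}\le\min(1,K/2).\tag{8}$$
We show by induction that $R^n(A_k)\ge a_nm_k$ for all $k$, provided $C$ is large. Again this is clear at $n=0$ and for $k\in\{0,N\}$.

Let $0<k<N$ and $\epsilon=R^n(A_k)-a_nm_k\ge0$. The sum $R^n(A_k)$ increases with $n$, so (8) settles the case $\epsilon\ge1$. If $\epsilon<1$, the inequalities for $k-1$ and $k+1$ give $R_k^n-R_{k+1}^n\le a_n+2$. The game between $k$ and $k+1$ then contributes at least
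$$K(1-b(a_n+2))\ge\frac K2\min\Big(1,\frac{e^{c(C-2)}}{n+n_0}\Big),$$
and the other games contribute a nonnegative amount. By (8), the increment is at least $m_k(a_{n+1}-a_n)$ for $C$ large. Taking $k=1$ completes (i).

**Averages.** The ratings sum to zero, so (i) gives $|R_i^n|=O(\ln n)$ for every sequence of results. Summing (2),
$$\sum_{k<n}\sum_{j\ne i}b(R_i^k-R_j^k)=\sum_{k<n}\sum_{j\ne i}S_{ij}^k+O(\ln n).$$
The variables $\sum_{j\ne i}S_{ij}^k$ are bounded and i.i.d., with mean $p_i$ and variance $\sum_{j\ne i}p_{ij}(1-p_{ij})$. The law of the iterated logarithm gives (ii). $\square$

## Conclusion

Under (H) and without draws, the two-player Elo system needs no smallness assumption on $K$ to forget its initial state or to be ergodic. Round-robin tournaments with three or more players do need one. In the range of $K$ considered in [10], the mean rating difference of two unequal players exaggerates their true difference.

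Three questions remain open here:

- Does $\mu>b^{-1}(p)$ hold for all $p\in(1/2,1)$ when $2Kb'(0)>1$?
- What is the exact threshold in Theorem 3.1 for even $N$?
- Can uniqueness of the invariant law fail when all $p_{ij}$ lie strictly between $0$ and $1$?

## References

[1] Aldous, D.: *Elo ratings and the sports model: a neglected topic in applied probability?* Statist. Sci. 32 (2017), 616–629.

[2] Avdeev, V. A.: *Stationary distribution of the player rating in the Elo model with one adversary.* Diskret. Mat. 26 (2014), no. 4, 3–14.

[3] Avdeev, V. A.: *Local contractivity of the process of a player rating variation in the Elo model with one adversary.* Diskret. Mat. 27 (2015), no. 1, 3–21.

[4] Billingsley, P.: *The Lindeberg–Lévy theorem for martingales.* Proc. Amer. Math. Soc. 12 (1961), 788–792.

[5] Cortez, R.; Tossounian, H.: *Convergence and stationary distribution of Elo rating systems.* arXiv:2410.09180.

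[6] Dieuleveut, A.; Durmus, A.; Bach, F.: *Bridging the gap between constant step size stochastic gradient descent and Markov chains.* Ann. Statist. 48 (2020), 1348–1382.

[7] Ford, L. R., Jr.: *Solution of a ranking problem from binary comparisons.* Amer. Math. Monthly 64 (1957), no. 8, part II, 28–33.

[8] Gordin, M. I.; Lifšic, B. A.: *Central limit theorem for stationary Markov processes.* Dokl. Akad. Nauk SSSR 239 (1978), 766–767.

[9] Junca, S.: *Contractions to update Elo ratings for round-robin tournaments.* Preprint, 2021. hal-03286591.

[10] Krifa, A.; Spinelli, F.; Junca, S.: *On the convergence of the Elo rating system for a Bernoulli model and round-robin tournaments.* Research report, Université Côte d'Azur, 2021. hal-03286065.

[11] Loynes, R. M.: *The stability of a queue with non-independent inter-arrival and service times.* Proc. Cambridge Philos. Soc. 58 (1962), 497–520.

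[12] Nozawa, W.: *Variance scaling of Elo ratings under rating-based matching.* arXiv:2612.36369.

[13] Olesker-Taylor, S.; Zanetti, L.: *An analysis of Elo rating systems via Markov chains.* arXiv:2406.05869.

[14] Shah, R.: *Achieving the highest possible Elo rating.* arXiv:2203.14567.

[15] Steinsaltz, D.: *Locally contractive iterated function systems.* Ann. Probab. 27 (1999), 1952–1979.

[16] Stout, W. F.: *The Hartman–Wintner law of the iterated logarithm for martingales.* Ann. Math. Statist. 41 (1970), 2158–2160.

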